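\documentclass[12pt,authoryear]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks
\journal{}

\begin{document}
\begin{frontmatter}

\title{The sharp order of the bias of noisy reversible jump\\ Markov chain Monte Carlo with a telescopic product estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Noisy reversible jump Markov chain Monte Carlo compares Gibbs random field models by estimating a ratio of normalising constants at each iteration. The telescopic product estimator does so with $L$ path points and $S$ draws per step, hence with $N=(L-1)S$ draws in all. The published error bound for this algorithm decreases like $S^{-1/2}$ and grows exponentially with $L$. It is shown that the noisy chain stays within $O(N^{-1/2})$ of the ideal chain at all times, and that its invariant distribution is within $O((S-1)N^{-3/2})$ of the posterior. Under a non-degeneracy condition, which in a standard setting holds for almost all prior model probabilities, the bias is $O((S-1)N^{-2})$. For $S\geq2$ the last two orders are $L^{-3/2}S^{-1/2}$ and $L^{-2}S^{-1}$. The constants are explicit, and the parameter spaces may be unbounded. An exponential random graph model shows that all three orders are optimal, jointly in $L$ and $S$.
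\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Choosing among competing models is one of the basic tasks of statistics. A Bayesian analysis rests on the posterior model probabilities, which reversible jump Markov chain Monte Carlo (RJMCMC) estimates from the time that a single chain spends in each model \citep{green}.

This paper is concerned with Gibbs random fields (GRFs) on a finite set $\cY$. Under model $m$ with parameter $\theta$, and with $x=(m,\theta)$, the likelihood is
\[
f(y\mid x)=\frac{q(y\mid x)}{z(x)},\qquad q(y\mid x)=\exp\{\theta^\top s_m(y)\},\qquad z(x)=\sum_{y\in\cY}q(y\mid x).
\]
The RJMCMC acceptance probability involves $z(x)/z(x')$, which can seldom be computed. \citet{bfm} replace it by a telescopic product estimator (TPE), which joins $x$ to $x'$ by a path of $L$ points and averages $S$ importance weights at each of the $L-1$ steps. For bounded parameter spaces, their Theorem~8 compares the ideal kernel $P$ with the noisy kernel $\hat P$ through
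\begin{equation}\label{eq:old}
\|\delta_xP^n-\delta_x\hat P^n\|\leq \cD\,[K_mK_{m'}]^{(L-1)/2}\Big\{\Big(1+\frac1S\Big)^{L-1}-1\Big\}^{1/2},
\end{equation}
where $K_m=\exp\{\sup\|\theta\|\sup\|s_m\|\}$. Their Theorem~5 treats $L=2$, the trans-dimensional form of the noisy exchange algorithm of \citet{alquier}. The bound \eqref{eq:old} diverges as the path is refined, whereas refining the path reduced the bias in their experiments.

The argument behind \eqref{eq:old} is the perturbation bound of \citet{mitrophanov}. Such arguments have been extended to geometrically ergodic chains \citep{mlr,rs,mrs} and applied to other samplers for GRFs \citep{boland,chen}; see \citet{rsq} for a survey. They control the bias through the one-step distance between $\hat P$ and $P$. With $N=(L-1)S$ draws, that distance can be of order $N^{-1/2}$. \citet{lin} obtain second-order bounds for local Gibbs updates, where the gain is in the dependence on the number of sites. Closest to our aim is the work of \citet{nicholls}. By a coupling with the exact penalty method of \citet{ceperley}, they argue that an asymptotically normal estimator with the same variance in both directions has a bias of order $1/N$.

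We determine the worst-case order of the error in both $L$ and $S$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\sup_n\|\delta_xP^n-\delta_x\hat P^n\|=O\Big(\frac1{N^{1/2}}\Big),\qquad
\|\hat\pi-\pi\|=O\Big(\frac{S-1}{N^{3/2}}\Big),
\end{equation}
where $\pi$ is the posterior and $\hat\pi$ is the invariant distribution of $\hat P$. If the ideal acceptance ratio does not concentrate near one, then
\begin{equation}\label{eq:new2}
\|\hat\pi-\pi\|=O\Big(\frac{S-1}{N^{2}}\Big).
\end{equation}
Thus the bias in \eqref{eq:new} improves on the perturbation order $N^{-1/2}$ by a factor of at least $L-1$, and \eqref{eq:new2} improves on the order $1/N$ by the same factor. The bounds \eqref{eq:new} hold under the assumptions of \citet{bfm}, and also for geometrically ergodic chains under a moment condition. Theorem~\ref{thm:lower} gives matching lower bounds for all $L$ and $S$.

The main step is to compare the noisy move from $x$ to $x'$ with the noisy move back, rather than with the ideal move. We write the two probability flows as the endpoints of one family of testing problems, in which one informative draw per step is hidden among $S-1$ others, and we differentiate along this family. The distributions at the two endpoints appear, for $L=2$, in the exact averaged-ratio algorithm of \citet{andrieu}. Hiding one draw among others is also a familiar device in the analysis of shuffling for privacy \citep{balle}. Our bound on the derivative adapts the classical argument that a monotone function of $N$ bits has total influence $O(\sqrt N)$ \citep{odonnell}. That the bias vanishes for $S=1$ is known: this case is an instance of the exchange algorithm with bridging \citep{murray}.

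Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:noisy} describes the algorithm. The upper bounds are in Section~\ref{sec:theory} and the lower bounds in Section~\ref{sec:ergm}. Section~\ref{sec:discussion} discusses consequences and limitations. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian model comparison}

There are finitely many models $\cM_m$, with parameter spaces $\Theta_m\subseteq\mathbb R^{d_m}$, prior densities $p_m$ and prior probabilities $p(\cM_m)>0$. A model with $d_m=0$ consists of one point. The posterior on $\cX=\bigcup_m\{m\}\times\Theta_m$ is
\[
\pi(m,\dd\theta)\propto p(\cM_m)\,p_m(\theta)\,f(y\mid m,\theta)\,\dd\theta .
\]
For a signed measure $\mu$ and a function $V\geq1$ we put $\|\mu\|_V=\int V\,\dd|\mu|$, and we write $\|\mu\|$ when $V=1$. For probability measures, $\|\hat\pi-\pi\|$ is twice the total variation distance. In particular it bounds the error in every posterior model probability.

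\subsection{Reversible jump MCMC}

Let $\upsilon(x,\dd x')$ be a proposal kernel and let $\Pi(\dd x,\dd x')=\pi(\dd x)\upsilon(x,\dd x')$. As in \citet{tierney}, there is a symmetric set of moves on which the acceptance ratio
\[
\rho(x,x')=\frac{\Pi(\dd x',\dd x)}{\Pi(\dd x,\dd x')}
\]
is positive and finite, with $\rho(x',x)=1/\rho(x,x')$. Other moves are rejected by every algorithm considered here, and we exclude them from all integrals. The ideal kernel $P$ accepts with probability $\alpha=\min\{1,\rho\}$ and is $\pi$-reversible.

\section{Noisy reversible jump MCMC with the telescopic product estimator}\label{sec:noisy}

Throughout, $L\geq2$ and $S\geq1$ are integers, $r=L-1$ and $N=rS$. For a move from $x$ to $x'$ let
\[
D(y)=\log\frac{q(y\mid x')}{q(y\mid x)},\qquad \Lambda=\max_{\cY}D-\min_{\cY}D,\qquad q_j=q(\cdot\mid x)\,e^{jD/r}\quad(0\leq j\leq r),
\]
and let $f_j$ be the distribution proportional to $q_j$. For nested models this is the equally spaced linear path of \citet{bfm}. The reverse move follows the same path backwards.

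The TPE of $z(x)/z(x')$ is $\prod_{j=1}^rS^{-1}\sum_{l=1}^S(q_{j-1}/q_j)(Y_{jl})$, where the draws $Y_{jl}\sim f_j$ are independent and are renewed at each iteration. Dividing it, and its counterpart for the reverse move, by their true values gives
\[
W=\prod_{j=1}^r\frac1S\sum_{l=1}^S\frac{f_{j-1}}{f_j}(Y_{jl}),\qquad
W'=\prod_{j=1}^r\frac1S\sum_{l=1}^S\frac{f_j}{f_{j-1}}(Y'_{jl}),\quad Y'_{jl}\sim f_{j-1}.
\]
Both have mean one. The noisy kernel $\hat P$ proposes from $\upsilon$ and accepts with overall probability $\hat\alpha(x,x')=\E\min\{1,\rho(x,x')W\}$.

We measure the difficulty of a move by
\[
\kappa=r\varepsilon(1+\varepsilon)^2,\qquad
\varepsilon=\max_{1\leq j\leq r}\max\bigg\{\Big\|\frac{f_{j-1}}{f_j}-1\Big\|_{L^6(f_j)},\ \Big\|\frac{f_j}{f_{j-1}}-1\Big\|_{L^6(f_{j-1})}\bigg\}.
\]
The quantity $\kappa=\kappa(x,x')$ is symmetric, does not depend on $S$, and stays bounded as $L$ grows.

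\begin{proposition}\label{prop:kappa}
For every move, $\kappa\leq\Lambda e^{3\Lambda/r}$. If $\log\E_{f_j}\exp\{t(D-\E_{f_j}D)\}\leq\sigma^2t^2/2$ for all $0\le j\le r$ and $t\in\mathbb R$, then also
\[
\kappa\leq6\sigma(1+6\sigma/r)^2e^{18\sigma^2/r^2}.
\]
\end{proposition}

Since $\Lambda\leq2\log(K_mK_{m'})$, the first bound is logarithmic in the constants of \eqref{eq:old} once $r\geq\Lambda$. The second does not involve the size of the field. For example, if $D$ is a sum of $n$ terms of range $O(n^{-1/2})$ that are independent along the path, then $\sigma$ is bounded although $\Lambda$ may be of order $\sqrt n$.

\section{Theoretical guarantees}\label{sec:theory}

We begin with two statements about a single move. The first compares the noisy and ideal acceptance probabilities.

\begin{lemma}\label{lem:kernel}
For every move, $\alpha\max\{e^{-\Lambda},\,1-\kappa/\sqrt N\}\leq\hat\alpha\leq\alpha$.
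\end{lemma}

The second concerns the failure of detailed balance. For a given path and any $\rho>0$ define
\[
\Delta(\rho)=\E\min\{1,\rho W\}-\E\min\{\rho,W'\}.
\]
At $\rho=\rho(x,x')$ this equals $\hat\alpha(x,x')-\rho(x,x')\hat\alpha(x',x)$, which would vanish for a $\pi$-reversible chain.

\begin{lemma}\label{lem:defect}
For every move, all $L\geq2$, $S\geq1$ and all $\rho>0$,
\begin{equation}\label{eq:defect}
|\Delta(\rho)|\leq15\,\kappa^2\,\frac{S-1}{N^{3/2}}\,\min\{1,\rho\}\,
\min\bigg\{1,\frac{9\kappa(1+\kappa)}{\sqrt N\,|\log\rho|}\bigg\}^{3/2},
\end{equation}
where the last factor is one if $\rho=1$.
\end{lemma}

Noise may lower the flow in each direction by an amount of order $N^{-1/2}$. Lemma~\ref{lem:defect} says that the two losses nearly cancel, and that what remains is concentrated on moves with $|\log\rho|$ of order $N^{-1/2}$.

To pass from moves to chains we use the following assumptions, in which $\bar V(x,x')=V(x)+V(x')$.
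\begin{description}
\item[(B1)] There are $V:\cX\to[1,\infty)$ with $\pi(V)<\infty$, $Q\geq1$ and $\xi\in(0,1)$ such that $\|\delta_xP^n-\pi\|_V\leq QV(x)\xi^n$ for all $x$ and $n\geq0$.
\item[(B2)] There is $M<\infty$ such that $\int\alpha\,\kappa(1+\kappa)\,\bar V\,\upsilon(x,\dd x')\leq MV(x)$ for all $x$.
\item[(B3)] There is $M'<\infty$ such that $\int\ind\{|\log\rho|\leq t\}\,\alpha\,\kappa^2(1+\kappa)^3\,\bar V\,\dd\Pi\leq M't$ for all $t>0$.
\end{description}
The constants are understood to be independent of $L$. By Proposition~\ref{prop:kappa}, it is enough to check (B2) and (B3) with $\Lambda e^{3\Lambda}$ in place of $\kappa$.

\begin{remark}
Assumption (B2) can be checked without knowing $V$. If (B1) holds and $\int\alpha\,\kappa^2(1+\kappa)^2\,\upsilon(x,\dd x')$ is bounded in $x$ and $L$, then (B1) and (B2) hold for $\sqrt V$. This follows from the Cauchy--Schwarz inequality, since $\|\mu\|_{\sqrt V}^2\leq\|\mu\|\,\|\mu\|_V$ and $PV\leq\{\pi(V)+Q\}V$.
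\end{remark}

\begin{theorem}\label{thm:main}
Assume (B1) and (B2), let $T=Q/(1-\xi)$, and suppose that $N=(L-1)S\geq(2TM)^2$.
\begin{enumerate}
\item[(i)] For all $x\in\cX$ and $n\geq0$,
\[
\|\delta_xP^n-\delta_x\hat P^n\|_V\leq\frac{2TM\{\pi(V)+QV(x)\}}{\sqrt N}.
\]
\item[(ii)] The kernel $\hat P$ has a unique invariant distribution $\hat\pi$. It satisfies
\[
\|\hat\pi-\pi\|_V\leq15\,TM\pi(V)\,\frac{S-1}{N^{3/2}},
\]
and $\|\delta_x\hat P^n-\hat\pi\|_V\leq Q\{V(x)+\hat\pi(V)\}\{(1+\xi)/2\}^n$ for all $x$ and $n$.
\item[(iii)] If (B3) also holds, then
\[
\|\hat\pi-\pi\|_V\leq405\,TM'\,\frac{S-1}{N^2}.
\]
\end{enumerate}
\end{theorem}

\citet{bfm} work with bounded parameter spaces and with priors and proposals that make $P$ uniformly ergodic. In that setting the restriction on $N$ can be dropped.

\begin{corollary}\label{cor:bounded}
Suppose that every $\Theta_m$ is bounded and that (B1) holds with $V=1$. There is a constant $\cD$, depending only on $Q$, $\xi$ and $\sup\Lambda$, such that for all $L\geq2$ and $S\geq1$ the kernel $\hat P$ is uniformly ergodic and
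\[
\sup_{x,n}\|\delta_xP^n-\delta_x\hat P^n\|\leq\frac{\cD}{\sqrt N},\qquad
\|\hat\pi-\pi\|\leq\cD\,\frac{S-1}{N^{3/2}}.
\]
Under (B3), $\|\hat\pi-\pi\|\leq\cD M'(S-1)/N^2$.
\end{corollary}

Assumption (B3) is the typical case. The next result covers truncated Gaussian priors with random walk updates, and it places no condition on the between-model proposals.

\begin{proposition}\label{prop:generic}
Suppose that each $\Theta_m$ is bounded and convex and that $\log p_m$ is strongly concave on it. Fix a proposal $\upsilon$ which, from model $m$, stays in that model with a probability not depending on $\theta$, and then takes a symmetric random walk step. Then (B3) holds with $V=1$ for Lebesgue almost every vector of prior model probabilities.
\end{proposition}

\section{Optimality for an exponential random graph model}\label{sec:ergm}

The source of the bias can be identified by integrating $\Delta$. To first order, it is the change in the variance of $D$ between the two ends of the path.

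\begin{proposition}\label{prop:integral}
There is a universal constant $C$ such that, for every move with $\Lambda\leq r$ and every $S\geq2$,
\[
\bigg|\int_0^\infty\frac{\Delta(\rho)}{\rho^{3/2}}\,\dd\rho-\frac{S-1}{2N^2}\big\{\Var_{f_r}D-\Var_{f_0}D\big\}\bigg|
\leq C\,\frac{S-1}{N^2}\,\frac{\Lambda^4(1+\Lambda)}{r}.
\]
\end{proposition}

A skewed sufficient statistic therefore leads to lower bounds. Let $\cY$ be the set of the eight undirected graphs on three nodes, let $s(y)$ be the number of triangles, and fix any observed graph. We compare
\[
\cM_1:\ q(y)=1,\qquad\qquad\cM_2:\ q(y\mid\theta)=e^{\theta s(y)},\quad\theta\sim\mathcal U[\lambda,2\lambda].
\]
Denote by $\circ$ the single state of $\cM_1$ and by $\pi_2$ the posterior density of $\theta$ under $\cM_2$. Let $\beta$ be the logarithm of the posterior odds of $\cM_2$ to $\cM_1$. It can be given any value by the choice of the prior odds.

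From every state, the sampler proposes each model with probability $1/2$. For $\cM_2$ it proposes $\theta$ from the density
\[
w(\theta)\propto\pi_2(\theta)e^{-k\theta},\qquad k\in\{0,1\}.
\]
The case $k=0$ is a perfectly tuned independence sampler. For $\beta$ in a bounded interval, $P(x,\{\circ\})$ is bounded away from zero, so Corollary~\ref{cor:bounded} applies with a single constant $\cD$.

\begin{theorem}\label{thm:lower}
There are positive constants $\lambda$, $c$ and $K$ such that the following hold for all $L\geq2$ and $S\geq1$.
\begin{enumerate}
\item[(i)] If $k=0$ and $\beta=0$, then $\|\delta_\circ P-\delta_\circ\hat P\|\geq c/\sqrt N$.
\item[(ii)] If $k=0$, then
\[
\sup_{|\beta|\leq K}\|\hat\pi-\pi\|\geq c\,\frac{S-1}{N^{3/2}}.
\]
For the fixed value $\beta=0$, moreover, $\liminf_{S\to\infty}\sqrt S\,\|\hat\pi-\pi\|\geq c\,(L-1)^{-3/2}$.
\item[(iii)] If $k=1$, then (B3) holds with $V=1$ and with $M'$ independent of $\beta$, and
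\[
\int_{-K}^K\|\hat\pi-\pi\|\,\dd\beta\geq c\,\frac{S-1}{N^2}.
\]
\end{enumerate}
\end{theorem}

None of the three orders in Theorem~\ref{thm:main} and Corollary~\ref{cor:bounded} can therefore be improved, however $L$ and $S$ are related. Part (ii) also shows that (B3) cannot be removed from Theorem~\ref{thm:main}(iii).

\section{Discussion}\label{sec:discussion}

The bound \eqref{eq:old} suggests taking $S$ much larger than $L$. Our results show that the bias vanishes as $L\to\infty$ for any fixed $S$, and that for a given number $N$ of draws its worst-case order is proportional to $S-1$. Meanwhile, the guarantee on the acceptance probability in Lemma~\ref{lem:kernel} is of order $N^{-1/2}$ however the draws are divided. When all draws cost the same, the bounds thus favour adding path points. When further draws at one point are cheap, they quantify the bias incurred by using them. This agrees with the experiments of \citet{bfm}, where five draws gave visibly biased Bayes factors when arranged as $(L,S)=(2,5)$, but not when arranged as $(6,1)$.

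The analysis has limitations. Like \eqref{eq:old}, it assumes exact and independent simulation from the likelihood, so it does not cover the additional error due to an auxiliary Markov chain. Geometric ergodicity of the ideal chain is assumed. Finally, the numerical constants have not been optimised, and the lower bounds do not exclude faster rates in particular models.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Each ratio in the definition of $\varepsilon$ has the form $e^X/\E e^X$, where $X=\pm(D-\E D)/r$ and expectations are taken under the distribution in the denominator. The ratio lies in $[e^{-\Lambda/r},e^{\Lambda/r}]$. Hence $1+\varepsilon\leq e^{\Lambda/r}$ and $\varepsilon\leq(\Lambda/r)e^{\Lambda/r}$, which gives the first bound.

For the second, put $\tau=\sigma/r$. The hypothesis gives $\E e^{12|X|}\leq2e^{72\tau^2}$ and $\PP(|X|>t)\leq2e^{-t^2/(2\tau^2)}$, whence $\E X^{12}\leq2^7\,6!\,\tau^{12}$. Since $\E e^X\geq1$,
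\[
\Big\|\frac{e^X}{\E e^X}-1\Big\|_6\leq\|e^X-\E e^X\|_6\leq2\|e^X-1\|_6\leq2\|X\|_{12}\|e^{|X|}\|_{12}\leq6\tau e^{6\tau^2}.
\]
Substituting this bound for $\varepsilon$ in the definition of $\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The upper bound is Jensen's inequality. For the lower bound, note that $\min\{1,\rho W\}\geq\alpha\min\{1,W\}$ and $W\geq e^{-\Lambda}$. It remains to show that $\E(1-W)_+\leq\kappa/\sqrt N$, and we may assume that $\kappa^2\leq N$. By independence,
\[
\Var W\leq(1+\varepsilon^2/S)^r-1\leq e^{\kappa^2/N}-1\leq2\kappa^2/N .
\]
The claim follows from $\E(1-W)_+=\frac12\E|W-1|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
If $\Delta^{\mathrm{rev}}$ denotes the same function for the reversed path, then $\Delta(\rho)=-\rho\,\Delta^{\mathrm{rev}}(1/\rho)$. Since $\kappa$ is symmetric, we may assume that $\rho\geq1$.

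\medskip\noindent\emph{Step 1: interpolation between the two directions.}
For $u\in[0,1]$ let $g_j=(1-u)f_{j-1}+uf_j$. For an array $\mathbf y=(y_{jl})\in\cY^{r\times S}$ define
\[
G=\prod_{j,l}g_j(y_{jl}),\qquad A_j=\frac1S\sum_l\frac{f_{j-1}}{g_j}(y_{jl}),\qquad B_j=\frac1S\sum_l\frac{f_j}{g_j}(y_{jl}),
\]
and $A=\prod_jA_j$, $B=\prod_jB_j$, $R=A/B$. Let
\[
H(u)=\sum_{\mathbf y}G\min\{B,\rho A\}.
\]
At $u=1$ we have $B=1$, and under $G$ the variable $A$ has the law of $W$. At $u=0$ we have $A=1$, and $B$ has the law of $W'$. Hence $\Delta(\rho)=H(1)-H(0)$.

Observe that
\begin{equation}\label{eq:GA}
GA=\prod_j\frac1S\sum_lf_{j-1}(y_{jl})\prod_{l'\neq l}g_j(y_{jl'}),
\end{equation}
and that $GB$ has the same form with $f_j$ in place of $f_{j-1}$. Both are probability mass functions and are polynomials in $u$. If $S=1$ they do not depend on $u$, and so $\Delta=0$. From now on let $S\geq2$.

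For a position $i=(j,l)$ put $\eta_i=\{(f_j-f_{j-1})/g_j\}(y_{jl})$, so that
\begin{equation}\label{eq:eta}
\partial_u\log g_j(y_{jl})=\eta_i,\qquad\frac{f_{j-1}}{g_j}(y_{jl})=1-u\eta_i,\qquad\frac{f_j}{g_j}(y_{jl})=1+(1-u)\eta_i .
\end{equation}
Define $A^{(i)}$, $B^{(i)}$ and $R^{(i)}=A^{(i)}/B^{(i)}$ by averaging, in row $j$, over the other $S-1$ entries only. Differentiating \eqref{eq:GA} gives $\partial_u(GA)=\frac{S-1}S\sum_i\eta_iGA^{(i)}$, and likewise for $GB$. Now $H=\rho-\sum_{\mathbf y}(\rho GA-GB)_+$. Thus $H$ is absolutely continuous and, for almost every $u$,
\[
H'(u)=-\frac{S-1}S\sum_i\sum_{\mathbf y}GB^{(i)}\,\eta_i\,(\rho R^{(i)}-1)\,\ind\{\rho R>1\}.
\]
The $S$ positions of a row contribute equally. We may therefore drop the factor $(S-1)/S$ and sum over $I=\{(j,l):l\geq2\}$ only. Each summand is invariant under those permutations within rows that fix $i$, so $B^{(i)}$ may be replaced by $\prod_j(f_j/g_j)(y_{j1})$.

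Let $\PP_u$ be the law under which the entries are independent, with $y_{j1}\sim f_j$ and $y_{jl}\sim g_j$ for $l\geq2$. For $i\in I$, the variable $\eta_i$ is centred under $\PP_u$ and independent of $R^{(i)}$. With $\chi=\ind\{\rho R\leq1\}$ we obtain
\begin{equation}\label{eq:Hprime}
H'(u)=\sum_{i\in I}\E_u\big[(\rho R^{(i)}-1)\,\eta_i\,\chi\big].
\end{equation}

\medskip\noindent\emph{Step 2: moments within a row.}
Fix $j$. Let $a$ and $b$ be the averages of $f_{j-1}/g_j$ and $f_j/g_j$ over the same $n\geq1$ independent draws from $g_j$, and let $\eta$ be the value of $(f_j-f_{j-1})/g_j$ at one such draw. Put
\[
\nu=\max\{1/a,1/b\},\qquad\zeta=|1/a-1/b| .
\]
Since $(1-u)a+ub=1$, we have $\min\{a,b\}\leq1\leq\max\{a,b\}$. Consequently
\begin{equation}\label{eq:nu}
\nu\geq1,\qquad\frac1{ab}\leq\nu\leq1+\zeta .
\end{equation}
The moment $\E\eta^6=\sum_y(f_j-f_{j-1})^6/g_j^5$ is convex in $u$ and is at most $\varepsilon^6$ at $u=0$ and $u=1$. So $\|\eta\|_6\leq\varepsilon$.

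By \eqref{eq:eta}, $b-a$ is the average of $n$ independent copies of the centred variable $\eta$. In the expansion of its sixth moment only the $41$ partitions of six indices without singletons contribute. Each accounts for at most $n^3$ terms, of size at most $\varepsilon^6/n^6$. Hence $\|b-a\|_6\leq2\varepsilon/\sqrt n$. By convexity,
\[
\E a^{-3}\leq\E_{g_j}(g_j/f_{j-1})^3=\E_{f_{j-1}}(g_j/f_{j-1})^4\leq(1+\varepsilon)^4,
\]
and the same bound holds for $b$. Therefore
\[
\gamma_n:=\|b-a\|_6\|\nu\|_3\leq\frac{2^{4/3}\varepsilon(1+\varepsilon)^{4/3}}{\sqrt n}\leq\frac{3\kappa}{r\sqrt n}.
\]
We now use \eqref{eq:nu}, H\"older's inequality, the identities $\E a=\E b=1$, and the elementary bounds $|\log(a/b)|\leq|b-a|/\sqrt{ab}$ and $b-a\leq b\log(b/a)\leq b(b-a)/a$. They give
\begin{align}
\E[b\zeta^2]&\leq\E[(b-a)^2\nu^2]\leq\gamma_n^2,\label{eq:m1}\\
\E[b\,|\log(a/b)|^3]&\leq\E[|b-a|^3\nu^{3/2}]\leq\gamma_n^3,\label{eq:m2}\\
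0\leq\E[b\log(b/a)]&\leq\E[(b-a)^2/a]\leq\gamma_n^2.\label{eq:m3}
\end{align}
For a symmetric function $F$ of the $n$ draws, $\E[bF]$ is the expectation of $F$ when the first draw comes from $f_j$ and the others from $g_j$. These are therefore bounds on moments under $\PP_u$. They apply to a whole row, with $n=S$, and to a row without a position $i\in I$, with $n=S-1$.

\medskip\noindent\emph{Step 3: monotonicity.}
Let $n=S-1$. Fix $i=(j,l)\in I$ and condition on all other entries; write $\E_i$ for the conditional expectation. Let $a$, $b$ and $\zeta_i$ be the quantities of Step~2 for row $j$ without position $i$. As a function of the value $t$ of $\eta_i$,
\[
R(t)=R^{(i)}\,\frac ba\,\frac{na+1-ut}{nb+1+(1-u)t}.
\]
On the interval spanned by the possible values of $\eta_i$, both $1-ut$ and $1+(1-u)t$ are positive. There $R(t)$ is continuous and non-increasing, and $\chi(t)=\ind\{\rho R(t)\leq1\}$ is non-decreasing. In particular $\E_i[\eta_i\chi]\geq0$.

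Suppose that $\eta>\eta'$ are two possible values with $\chi(\eta)\neq\chi(\eta')$. Then $\rho R(t)=1$ for some $t\in[\eta',\eta]$. Using $(1-u)a+ub=1$,
\[
\rho R^{(i)}-1=\frac{R^{(i)}}{R(t)}-1=\frac{t-(b-a)}{b\,(na+1-ut)} .
\]
The denominator is at least $nab$, so \eqref{eq:nu} yields
\[
n\,|\rho R^{(i)}-1|\leq(1+\zeta_i)|t|+\zeta_i .
\]
The function $\phi(t)=2t|t|$ satisfies $\phi(\eta)-\phi(\eta')\geq(|\eta|+|\eta'|)(\eta-\eta')\geq|t|(\eta-\eta')$. It follows that
\[
n\,|\rho R^{(i)}-1|\,(\eta-\eta')\leq(1+\zeta_i)\{\phi(\eta)-\phi(\eta')\}+\zeta_i(\eta-\eta').
\]
After multiplication by $\chi(\eta)-\chi(\eta')$, this inequality is symmetric in $(\eta,\eta')$ and holds for every pair of possible values. Take expectations over two independent copies of $\eta_i$, and put $\tilde\phi_i=\phi(\eta_i)-\E_u\phi(\eta_i)$. This gives
\[
n\,|\rho R^{(i)}-1|\,\E_i[\eta_i\chi]\leq\E_i\big[\{\tilde\phi_i+\zeta_i(\tilde\phi_i+\eta_i)\}\chi\big].
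\]
By \eqref{eq:Hprime} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|H'(u)|\leq\E_u[Z\chi]\leq\|Z\|_2\,\PP_u(\rho R\leq1)^{1/2},\qquad
Z=\frac1n\sum_{i\in I}\{\tilde\phi_i+\zeta_i(\tilde\phi_i+\eta_i)\}.
\end{equation}

\medskip\noindent\emph{Step 4: the two factors in \eqref{eq:CS}.}
All norms are now taken under $\PP_u$. Since $\zeta_i$ is independent of $\eta_i$, every summand of $Z$ is centred. Consider one row. The $n$ variables $\tilde\phi_i$ are independent with $\|\tilde\phi_i\|_2\leq2\varepsilon^2$, so their average has norm at most $2\kappa^2/(r^2\sqrt n)$. By \eqref{eq:m1},
\[
\|\zeta_i(\tilde\phi_i+\eta_i)\|_2\leq\gamma_n(2\varepsilon^2+\varepsilon)\leq\frac{3\kappa^2}{r^2\sqrt n},
\]
and the triangle inequality gives the same bound for the average of these terms. The $r$ rows are independent and $S\leq2n$. Hence
\begin{equation}\label{eq:Z}
\|Z\|_2\leq\frac{5\kappa^2}{r^{3/2}\sqrt n}\leq15\kappa^2\,\frac{S-1}{N^{3/2}}.
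\end{equation}

Independent centred variables satisfy $\|\sum_jX_j\|_3^2\leq2\sum_j\|X_j\|_3^2$ \citep{rio}. Apply this to the centred terms of $\log R=\sum_j\log(A_j/B_j)$, and use \eqref{eq:m2} and \eqref{eq:m3} for whole rows:
\begin{equation}\label{eq:logR}
\|\log R\|_3\leq r\Big(\frac{3\kappa}{r\sqrt S}\Big)^2+2\sqrt{2r}\,\frac{3\kappa}{r\sqrt S}\leq\frac{9\kappa(1+\kappa)}{\sqrt N}.
\end{equation}
For $\rho>1$, Markov's inequality gives $\PP_u(\rho R\leq1)\leq(\|\log R\|_3/\log\rho)^3$. This probability is also at most one. Insert these bounds and \eqref{eq:Z} into \eqref{eq:CS}, and integrate over $u$, to obtain \eqref{eq:defect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stability follows from a standard perturbation expansion. Let $E=\hat P-P$. By Lemma~\ref{lem:kernel} and (B2),
\[
\|\delta_xE\|_V\leq\int(\alpha-\hat\alpha)\,\bar V\,\upsilon(x,\dd x')\leq MV(x)/\sqrt N .
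\]
So $\|\mu E\|_V\leq M\|\mu\|_V/\sqrt N$ for every signed measure $\mu$, and $\mu E$ has total mass zero. If $\mu$ has total mass zero, then $\mu P^n=\int\mu(\dd x)(\delta_xP^n-\pi)$, and (B1) gives $\|\mu P^n\|_V\leq Q\xi^n\|\mu\|_V$. Expanding $(P+E)^n$, we find for such $\mu$ that
\begin{equation}\label{eq:contract}
\|\mu\hat P^n\|_V\leq\sum_{k=0}^n\binom nkQ^{k+1}\Big(\frac M{\sqrt N}\Big)^k\xi^{n-k}\|\mu\|_V\leq Q\Big(\frac{1+\xi}2\Big)^n\|\mu\|_V,
\end{equation}
because $QM/\sqrt N\leq(1-\xi)/2$. The coefficients on the right sum over $n\geq0$ to $2T$.

Part (i) follows from \eqref{eq:contract}, the identity
\[
\delta_x\hat P^n-\delta_xP^n=\sum_{k=0}^{n-1}\delta_xP^kE\hat P^{n-1-k},
\]
and the bound $\|\delta_xP^k\|_V\leq\pi(V)+QV(x)$.

Again by \eqref{eq:contract}, $\pi\hat P^n=\pi+\sum_{k<n}(\pi\hat P-\pi)\hat P^k$ converges in $\|\cdot\|_V$. Its limit $\hat\pi$ is an invariant probability measure, and
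\begin{equation}\label{eq:resolvent}
\|\hat\pi-\pi\|_V\leq2T\,\|\pi\hat P-\pi\|_V .
\end{equation}
Taking $\mu=\delta_x-\hat\pi$ in \eqref{eq:contract} proves the stated convergence, and hence uniqueness.

For $|F|\leq V$ we have $(\pi\hat P-\pi)F=\int\{F(x')-F(x)\}\hat\alpha(x,x')\,\dd\Pi$. The integral converges absolutely, since $\hat\alpha\leq\alpha$ and $\int\alpha\bar V\,\dd\Pi\leq2\pi(V)$. Exchanging $x$ and $x'$, and averaging the two expressions, gives
\[
(\pi\hat P-\pi)F=\frac12\int\{F(x')-F(x)\}\,\Delta(\rho)\,\dd\Pi .
\]
With \eqref{eq:resolvent}, this shows that
\begin{equation}\label{eq:biasdefect}
\|\hat\pi-\pi\|_V\leq T\int\bar V\,|\Delta(\rho)|\,\dd\Pi .
\end{equation}
Part (ii) follows from (B2) and Lemma~\ref{lem:defect}, with the last factor in \eqref{eq:defect} bounded by one.

For (iii), that factor is at most $(1+\kappa)^3\min\{1,t_0/|\log\rho|\}^{3/2}$, where $t_0=9/\sqrt N$. Let $\mu$ be the image under $|\log\rho|$ of the measure $\alpha\kappa^2(1+\kappa)^3\bar V\,\dd\Pi$. By (B3), $\mu[0,t]\leq M't$. Therefore
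\[
\int\min\{1,t_0/t\}^{3/2}\,\mu(\dd t)=\int_0^1\mu[0,t_0v^{-2/3}]\,\dd v\leq3M't_0=\frac{27M'}{\sqrt N}.
\]
Inserting this in \eqref{eq:biasdefect} gives the constant $15\cdot27=405$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Let $\bar\Lambda=\sup\Lambda<\infty$. Then $\kappa\leq\bar\Lambda e^{3\bar\Lambda}$, so (B2) holds with $V=1$. Choose $k$ with $Q\xi^k\leq1/2$. Any two of the measures $\delta_xP^k$ then have a common part of mass at least $1/2$.

By Lemma~\ref{lem:kernel}, $\hat\alpha\geq e^{-\bar\Lambda}\alpha$, and $\hat P$ rejects at least as often as $P$. Hence $\hat P\geq e^{-\bar\Lambda}P$, and any two of the measures $\delta_x\hat P^k$ have a common part of mass at least $e^{-k\bar\Lambda}/2$. For $\mu$ of total mass zero it follows that
\[
\|\mu\hat P^n\|\leq\big(1-e^{-k\bar\Lambda}/2\big)^{\lfloor n/k\rfloor}\|\mu\| .
\]
This replaces \eqref{eq:contract}, the only place where the restriction on $N$ was used. The rest of the preceding proof applies with $2ke^{k\bar\Lambda}$ in place of $2T$.
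\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
By Proposition~\ref{prop:kappa}, $\kappa$ is bounded uniformly in the move and in $L$. It is enough to treat each ordered pair of models separately.

For $m\neq m'$ we have $\log\rho=\omega-\ell(x,x')$, where $\omega=\log\{p(\cM_{m'})/p(\cM_m)\}$ and $\ell$ does not depend on the prior model probabilities. Let $\mu$ be the image under $\ell$ of $\pi(\dd x\mid\cM_m)\upsilon(x,\dd x')$, restricted to moves into $\cM_{m'}$. This finite measure does not depend on the prior model probabilities either. The contribution of these moves to (B3) is at most a constant times $\mu[\omega-t,\omega+t]$. By the Hardy--Littlewood maximal inequality for finite measures, $\sup_{t>0}\mu[\omega-t,\omega+t]/t$ is finite for almost every $\omega$.

For a move from $\theta$ to $\theta+v$ within $\cM_m$, we have $\log\rho=U(\theta+v)-U(\theta)$, where $U$ is the log posterior density in that model. The log likelihood is concave, so $U$ is strongly concave, with some modulus $\gamma>0$. It is also bounded above. Fix $v\neq0$ and a line parallel to $v$. The points $\theta$ of this line with $\theta,\theta+v\in\Theta_m$ form an interval, along which $U(\theta+v)-U(\theta)$ is monotone with slope at least $\gamma\|v\|$ in absolute value. By Fubini's theorem, the set of $\theta$ with $|\log\rho|\leq t$ has volume at most $2t\,(\operatorname{diam}\Theta_m)^{d_m-1}/(\gamma\|v\|)$. Finally, $\kappa\leq C\|v\|$ by Proposition~\ref{prop:kappa}, and the posterior density is bounded. The contribution to (B3) is thus at most a constant times $t$, uniformly in $v$. Moves with $v=0$ have $\kappa=0$.
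\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integral}]
All implied constants are universal. Since $\int_0^\infty\min\{1,t\}t^{-3/2}\dd t=4$,
\begin{equation}\label{eq:hell}
\int_0^\infty\frac{\Delta(\rho)}{\rho^{3/2}}\,\dd\rho=4\big(\E\sqrt W-\E\sqrt{W'}\big)=4\Big(\prod_jh_j-\prod_jh_j'\Big),
\end{equation}
where $h_j$ and $h'_j$ are the expected square roots of the $j$th factors of $W$ and $W'$.

Put $\tau=\Lambda/r\leq1$. Let $X_j$ be $f_{j-1}/f_j-1$ evaluated at a draw from $f_j$, and let $X'_j$ be $f_j/f_{j-1}-1$ evaluated at a draw from $f_{j-1}$. Both are centred, bounded by $2\tau$ in absolute value, and at least $e^{-1}-1$. The average of $S$ independent copies has fourth moment $O(\tau^4/S^2)$. A Taylor expansion of the square root therefore gives
\[
h_j=1-\frac{\E X_j^2}{8S}+\frac{\E X_j^3}{16S^2}+O\Big(\frac{\tau^4}{S^2}\Big),
\]
and similarly for $h'_j$. By a change of measure,
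\begin{equation}\label{eq:change}
\begin{aligned}
\E X_j'^2&=\E\frac{X_j^2}{1+X_j}=\E X_j^2-\E X_j^3+O(\tau^4),\\
\E X_j'^3&=-\E\frac{X_j^3}{(1+X_j)^2}=-\E X_j^3+O(\tau^4).
\end{aligned}
\end{equation}
As $S\geq2$, it follows that
\begin{equation}\label{eq:hj}
h_j-h'_j=\frac{S-1}{8S^2}\big\{-\E X_j^3+O(\tau^4)\big\}.
\end{equation}

Let $\psi(t)=\log\E_{f_0}e^{tD}$. Its derivatives are the cumulants of $D$ along the path, and $\psi''''=O(\Lambda^4)$. Since $X_j=-(D-\E_{f_j}D)/r+O(\tau^2)$, we have $-\E X_j^3=r^{-3}\psi'''(j/r)+O(\tau^4)$. Comparing the Riemann sum with its integral,
\begin{equation}\label{eq:third}
-\sum_j\E X_j^3=\frac1{r^2}\big\{\Var_{f_r}D-\Var_{f_0}D+O(\Lambda^4/r)\big\}.
\end{equation}

Finally,
\[
\prod_jh_j-\prod_jh'_j=\sum_j(h_j-h'_j)\prod_{l<j}h_l\prod_{l>j}h'_l .
\]
All $h_l$ and $h'_l$ lie in $[0,1]$ and equal $1-O(\tau^2/S)$, so the weights in this sum are $1-O(\Lambda^2/N)$. By \eqref{eq:hj}, $\sum_j|h_j-h'_j|=O(\Lambda^3(S-1)/N^2)$. Replacing the weights by one thus costs $O(\Lambda^5(S-1)/N^3)$. Combining \eqref{eq:hell}, \eqref{eq:hj} and \eqref{eq:third} completes the proof.
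\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the move from $\circ$ to $\theta$ we have $D=\theta s$ and $\Lambda=\theta$. Write $\Delta_\theta$ for the corresponding function $\Delta$. A triangle has probability $p_\theta=e^\theta/(7+e^\theta)$, so
\[
\Var_{f_r}D-\Var_{f_0}D=\theta^2\{p_\theta(1-p_\theta)-p_0(1-p_0)\}=\tfrac{21}{256}\theta^3+O(\theta^4).
\]
In the notation of the preceding proof, let $v=\sum_j\E X_j^2$ and $v'=\sum_j\E X_j'^2$. By Proposition~\ref{prop:integral}, \eqref{eq:change} and \eqref{eq:third}, we can fix $\lambda\leq1/2$ so small that, for all $\theta\in[\lambda,2\lambda]$, $r\geq1$ and $S\geq2$,
\begin{equation}\label{eq:positive}
\int_0^\infty\frac{\Delta_\theta(\rho)}{\rho^{3/2}}\,\dd\rho\geq\frac{\lambda^3}{50}\,\frac{S-1}{N^2},\qquad v'-v\geq\frac{\lambda^3}{50\,r^2}.
\end{equation}
Below, $c_1,c_2,\ldots$ and $C$ are positive constants depending only on $\lambda$.

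\medskip\noindent\emph{Part (i).}
Here $\rho=1$ for every move. Comparing the probabilities of moving to $\cM_2$ gives $\|\delta_\circ P-\delta_\circ\hat P\|\geq\frac14\inf_\theta\E|W-1|$. Each $X_j$ takes two values at distance at least $e^{-1}\theta/r$, each with probability at least $1/8$. So $\Var W\geq v/S\geq c_1/N$. Moreover $W\leq e$, so $|W-1|\leq e\,|\log W|$. The bound \eqref{eq:logR} was derived from Step~2 alone and holds also for $S=1$. At $u=1$ it gives $\|W-1\|_3\leq C/\sqrt N$. By H\"older's inequality,
\[
\E|W-1|\geq\frac{\|W-1\|_2^4}{\|W-1\|_3^3}\geq\frac{c_2}{\sqrt N}.
\]

\medskip\noindent\emph{Parts (ii) and (iii).}
The lower bounds are trivial for $S=1$, so let $S\geq2$. Put $\ell(\theta)=\log\{\pi_2(\theta)/w(\theta)\}$. Then $|\ell|\leq k$ and $\rho(\circ,\theta)=e^{\beta+\ell(\theta)}$. Define
\[
\Gamma(\beta)=e^{-\beta/2}\int w(\theta)\,\Delta_\theta\big(e^{\beta+\ell(\theta)}\big)\,\dd\theta .
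\]
Let $F$ be the indicator of $\cM_2$. Since $\pi(\circ)=1/(1+e^\beta)$, the net flow into $\cM_2$ is $(\pi\hat P-\pi)F=\Gamma(\beta)/\{4\cosh(\beta/2)\}$. By invariance of $\hat\pi$, this also equals $(\pi-\hat\pi)(\hat PF-F)$. As $|\hat PF-F|\leq1$,
\begin{equation}\label{eq:flow}
\|\hat\pi-\pi\|\geq\frac{|\Gamma(\beta)|}{4\cosh(\beta/2)}.
\end{equation}
By Fubini's theorem and \eqref{eq:positive},
\[
\int_{\mathbb R}\Gamma(\beta)\,\dd\beta=\int w(\theta)e^{\ell(\theta)/2}\int_0^\infty\frac{\Delta_\theta(\rho)}{\rho^{3/2}}\,\dd\rho\,\dd\theta\geq2c_3\,\frac{S-1}{N^2}.
\]
On the other hand, Lemma~\ref{lem:defect} and $\min\{1,\rho\}\leq\sqrt\rho$ show that
\[
|\Gamma(\beta)|\leq C\,\frac{S-1}{N^{3/2}}\,\big\{\sqrt N(|\beta|-k)\big\}^{-3/2}\qquad\text{for }|\beta|>k .
\]
The integral of $|\Gamma|$ over $|\beta|>k+K_0/\sqrt N$ is thus at most $4CK_0^{-1/2}(S-1)/N^2$. Fix $K_0$ with $4CK_0^{-1/2}\leq c_3$ and put $K=K_0+1$. Then
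\[
\int_{|\beta|\leq k+K_0/\sqrt N}\Gamma(\beta)\,\dd\beta\geq c_3\,\frac{S-1}{N^2}.
\]
For $k=1$, this and \eqref{eq:flow} give the inequality in (iii). For $k=0$ the interval has length $2K_0/\sqrt N$, so $\Gamma(\beta)\geq c_3(S-1)/(2K_0N^{3/2})$ at some point of it. This gives the first inequality in (ii).

Now let $k=\beta=0$, fix $r$ and let $S\to\infty$. The variables $\sqrt S(W-1)$ and $\sqrt S(W'-1)$ have bounded second moments, and converge in law to centred normal variables with variances $v$ and $v'$. Since $v,v'\leq4/r$, \eqref{eq:positive} gives
\[
\sqrt S\,\Delta_\theta(1)=\sqrt S\,\big\{\E(1-W')_+-\E(1-W)_+\big\}\longrightarrow\frac{\sqrt{v'}-\sqrt v}{\sqrt{2\pi}}\geq\frac{c_4}{r^{3/2}}.
\]
Lemma~\ref{lem:defect} justifies dominated convergence in $\theta$, and \eqref{eq:flow} yields the second inequality in (ii).

It remains to check (B3) for $k=1$. In that case $\ell(\theta)-\theta$ is constant. A move between $\circ$ and $\theta$ has $|\log\rho|=|\beta+\ell(\theta)|$, a move within $\cM_2$ has $|\log\rho|=|\theta'-\theta|$, and the move from $\circ$ to itself has $\kappa=0$. As $\pi_2$, $w$ and $\kappa$ are bounded, (B3) holds with a constant independent of $\beta$ and $L$.
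\end{proof}

\end{document}
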